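\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Acc}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\Span}{span}

\title{Communication Lower Bounds for Public-Coin\\
Certificates of Blackbox Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas and Kaltofen [Proc.\ ISSAC 2014] certify the non-singularity of an
$n\times n$ blackbox matrix with one public challenge, a response of $n$
field elements and one matrix-times-vector product. We determine how far
this response can be shortened.

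First we consider algebraic verifiers that are complete and sound over an
algebraically closed field. With one challenge and a deterministic check
using $t\le n$ products by the matrix or its transpose, the shortest response
has exactly $n-t$ field elements, for non-singularity as for singularity.
Hence each half of the Dumas--Kaltofen rank certificate is within one field
element of the optimum. A preliminary commitment of $a$ elements saves at
most $a(t+1)$ elements of the response. With $k$ messages of
$c_1,\ldots,c_k$ elements one needs $(c_k+t+1)\prod_{i<k}(c_i+1)>n$.

Second, we count bits over a finite field $\F_q$, for protocols made of one
public challenge, one response and an arbitrary deterministic check without
transposed products. For a constant gap between completeness and soundness,
the response needs $(n-O(1))\log_2q$ bits. We prove this for one product and
every $q$, and for any fixed number of products when $q$ is fixed.
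\end{abstract}

\section{Introduction}
A client who delegates a matrix computation pays twice for the assurance that
the result is right: he must receive a certificate, and he must check it.
For the rank of a blackbox matrix, Dumas and Kaltofen~\cite{DK14} made the
second cost essentially optimal. Their certificate has two halves. To show
that $A\in\F^{n\times n}$ is non-singular, the prover solves $Aw=b$ for a
random $b$ chosen by the verifier. To show that $\rank A\le r$, she exhibits
a kernel vector of a random $(r+1)\times(r+1)$ compression of $A$. Each half
is checked with a single product by $A$.

Each half also transmits a whole vector. The verifier's time is bounded below
by the size of the input, but no such argument applies to the prover's
messages, since the output is only a bit or a small integer. Indeed, as
noted in \cite[Section~2.1]{DK14}, generic protocols with many rounds
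communicate less. The question is therefore whether a vector is necessary
when there are few rounds. The answer also governs the size of the
certificate that is posted once the Fiat--Shamir heuristic~\cite{FS86} has
removed the interaction.

We show that the vector is necessary. The reason can be seen on the protocol
$Aw=b$. When $A$ tends to a singular matrix, $w$ goes to infinity in the
direction of the kernel. We prove that every algebraic protocol with one
response behaves in this way: in the limit, the verifier's queries must span
a kernel vector. Such a vector has $n-1$ degrees of freedom, of which $t$
queries provide only $t-1$.

In Section~\ref{sec:notions} we define the model and review earlier work.
All coins are public, and the matrix is accessible only through $t$
products. In Section~\ref{sec:upper} we give simple variants of the
protocols of~\cite{DK14} whose response has $n-t$ field elements.

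Section~\ref{sec:alg} contains the lower bounds for algebraic verifiers that
are complete and sound over an algebraically closed field, of any
characteristic. They hold for any positive gap between completeness and
soundness, for adaptive products by $A$ and $A^T$, and with no limit on the
number of arithmetic operations. A commitment of $a$ elements and a response
of $c$ elements, checked deterministically, must satisfy
\[
 c+(a+1)t\ge n\ \text{ for non-singularity},\qquad
 a+c+(a+1)t\ge n\ \text{ for singularity}.
\]
For $a=0$ this matches Section~\ref{sec:upper}, and it yields the exact
response length for the rank. With $k$ messages we obtain
$(c_k+t+1)\prod_{i<k}(c_i+1)>n$. Polylogarithmic communication with
polylogarithmically many products thus requires
$\Omega(\log n/\log\log n)$ rounds.

Finally, over a finite field a verifier need not be algebraic.
In Section~\ref{sec:finite} we allow him an arbitrary deterministic check,
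after one challenge and one response and without transposed products. For a
constant gap the response still needs $(n-O(1))\log_2q$ bits, provided that
$t=1$ or that $q$ and $t$ are fixed.

The same bound for $t\ge2$ over growing finite fields remains open. So does
the exact communication with long commitments or more rounds. Our results do
not concern a verifier who reads the entries of a matrix known to be sparse.

\section{Notions of blackbox certificate}\label{sec:notions}

\subsection{Public-coin protocols}
The prover, Peggy, knows $A$ and has unlimited power. The verifier, Victor,
learns about $A$ only from products $Av$ and $A^Tu$. In each of $k$
\emph{rounds}, Victor announces a fresh challenge drawn from a finite
probability space, and Peggy replies with a message. Victor then runs a
deterministic check with at most $t$ products. As the coins are public,
postponing all products to the end loses nothing. A randomized check counts
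as one more round, with an empty message.

A protocol with $k=1$ is a \emph{challenge-response protocol}. A protocol
with $k=2$ and a trivial first challenge is a \emph{$\Sigma$-protocol}; its
two messages are the \emph{commitment} and the \emph{response}.

The \emph{value} $f(A)$ is the largest acceptance probability that Peggy can
achieve on $A$. A protocol \emph{certifies} a property if, for some threshold
$\theta$, we have $f\ge\theta$ where the property holds and $f<\theta$ where
it fails. For singularity and non-singularity our proofs use this only on
matrices of rank $n$ and $n-1$.

A protocol is \emph{algebraic} over a field $\K$ if two conditions hold.
\begin{itemize}
\item The $i$-th message consists of $c_i$ elements of $\K$ and of a
 \emph{label} from a finite set. Labels, such as lists of indices, are free.
\item For each choice of challenges and labels, the check is a finite
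 computation tree using constants, $+,-,\times,/$, zero tests and products.
 A division by zero stops the check and rejects.
\end{itemize}
The blackbox protocols of~\cite{DK14} are algebraic and remain complete and
sound over every extension field. They are thus covered by lower bounds over
algebraically closed fields.

\subsection{Earlier work}
Interactive certificates relax the non-interactive certificates of Kaltofen,
Nehring and Saunders~\cite{KNS11}. After~\cite{DK14}, other protocols for
the rank and the rank profiles were given in~\cite{Eb15,DKLP20}, for the
minimal polynomial and the determinant in~\cite{DKTV16}, and for polynomial
matrices in~\cite{LNPRR18}; see the survey~\cite{Du18}. For a matrix of full
rank, all of them transmit a number of field elements at least linear in the
dimension. In contrast, the verifier of Goldwasser, Kalai and
Rothblum~\cite{GKR08,Th13} needs only one value of a low degree extension of
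its input, which for a matrix has the form $u^TAv$. Applied to a shallow
circuit for the determinant~\cite{Be84}, this gives $t=1$ with
polylogarithmically many rounds and field elements.

Without a prover, linear lower bounds on the number of products are known
for the rank, by Sun, Woodruff, Yang and Zhang~\cite{SWYZ19} and, for quantum
algorithms over finite fields, by Childs, Hung and Li~\cite{CHL21}. Trying all
responses turns them into a bound of only $\log_2(n/t)-O(1)$ bits for a
challenge-response protocol. We know of no stronger published bound for
interactive certificates of the rank.

Several of our tools have older relatives. Lemma~\ref{lem:descent} is a
geometric analogue of the round reduction of Babai and Moran~\cite{BM88}. It
replaces a union bound by a dimension count, in the spirit of Heintz and
Schnorr~\cite{HS80}. Lemma~\ref{lem:density} is a sunflower-type argument, as
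in~\cite{Ro14,GMR13}; narrow DNF formulas on affine sources are studied
in~\cite{BDFIKS22}. Section~\ref{ssec:one} adapts Whitney's broken circuit
expansion~\cite{Wh32}.

\section{Trading the response against products}\label{sec:upper}
Let $e_1,\ldots,e_n$ be the canonical basis and let $1\le t\le n$. Call a
vector $z\ne0$ \emph{reduced} if its first $t-1$ coordinates vanish and its
first non-zero coordinate is $1$. It is described by the position of that
coordinate and by $n-t$ field elements. Every vector lies in
$\Span(e_1,\ldots,e_{t-1},z)$ for some reduced~$z$.

\begin{figure}[htbp]\centering
\fbox{$\begin{array}{lccc}
 &\text{Peggy}&&\text{Victor}\\[2pt]
 \text{Challenge}&&\xleftarrow{\ b\ }& b\in S^n\text{ uniform}\\
 \text{Response}& z\text{ reduced, with}&\xrightarrow{\ z\ }&\\
 &A^{-1}b\in\Span(e_1,\ldots,e_{t-1},z)&&
 b\stackrel{?}{\in}\Span(Ae_1,\ldots,Ae_{t-1},Az)
\end{array}$}
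\caption{Non-singularity with $t$ products and $n-t$ field elements}
\label{fig:short}
\end{figure}

\begin{theorem}\label{thm:upper}
Let $S$ be a finite subset of a field, with $|S|\ge2$. The protocol of
Figure~\ref{fig:short} is perfectly complete for non-singularity and has
soundness error at most $1/|S|$. It uses $t$ products and a response of $n-t$
field elements. Singularity can be certified without error at the same cost.
\end{theorem}
\begin{proof}
If $A$ is non-singular, a suitable $z$ exists and Victor accepts. If $A$ is
singular, he accepts only when $b$ lies in the image of $A$, which is
contained in a hyperplane. This has probability at most $1/|S|$.

For singularity, Peggy chooses $z$ so that $\Span(e_1,\ldots,e_{t-1},z)$
contains a non-zero kernel vector. Victor checks that the images of these $t$
independent vectors are dependent.
\end{proof}

\section{Lower bounds for algebraic verifiers}\label{sec:alg}
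In this section $\K$ is algebraically closed. We use the language of generic
points~\cite{La58}, in an algebraically closed extension $\UU$ of infinite
transcendence degree over $\K$. The letters $E,E'$ denote algebraically
closed intermediate fields of finite transcendence degree over $\K$.

The \emph{locus} of a point $x$ over $E$ is the smallest closed set defined
over $E$ that contains $x$. It is irreducible, and its dimension is the
transcendence degree $\td_E(x)$. We say that $x$ is \emph{generic} in its
locus and \emph{specializes} to each point of it. Points with the same locus
are conjugate under an automorphism of $\UU$ fixing $E$, so they belong to
the same constructible sets defined over $E$.

For a partial transcript $\pi$, let $f_\pi(A)$ be the value of the rest of
the protocol. This function takes finitely many values. By quantifier
elimination, its level sets are constructible over any $E$ containing the
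field elements of $\pi$. For the same reason, completeness and soundness pass
from $\K$ to $\UU$. We write $\M=\UU^{n\times n}$, and $\D\subset\M$ for the
hypersurface of singular matrices.

\subsection{What the verifier has seen}
For a matrix $A$ and subspaces $U,V$, the \emph{flat} through $A$ with
subspaces $U,V$ is
\[
 L(A;U,V)=\{B:\ Bv=Av\text{ for }v\in V,\ \ B^Tu=A^Tu\text{ for }u\in U\}.
\]
Its \emph{order} is $\dim U+\dim V$. It is \emph{regular} if $A$ is injective
on $V$ and $A^T$ is injective on $U$. This does not depend on the choice of
$A$ in the flat.

\begin{lemma}\label{lem:flat}
A regular flat $L$ of order $d<n$ contains non-singular matrices. Moreover
$L\cap\D$ is an irreducible hypersurface of $L$, whose generic points have
rank $n-1$.
\end{lemma}
\begin{proof}
Let $\alpha=\dim U$ and $\beta=\dim V$. In suitable bases, $L$ fixes the
first $\alpha$ rows and the first $\beta$ columns, and leaves the remaining
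block free. Let $s$ be the rank of the fixed $\alpha\times\beta$ corner.
Eliminate with $s$ pivots of this corner, which only translates the free
block. There remains a matrix
$\left[\begin{smallmatrix}0&R\\C&*\end{smallmatrix}\right]$ in which, by
regularity, $R$ has $\alpha-s$ independent rows and $C$ has $\beta-s$
independent columns. Constant row and column operations bring $R$ and $C^T$
to the form $[I\ \,0]$. Hence the corank of a matrix of $L$ is the corank of
a free square block of size $n-d+s\ge1$. The lemma follows from the
irreducibility of the determinant.
\end{proof}

A \emph{$(t,e)$-program over $E$} is a computation tree with constants in
$E$, which reads an \emph{advice} $w\in\UU^e$ and makes at most $t$ products.
Fix a flat $P$ defined over $E$, with subspaces $U_0,V_0$, and run the
program on $A\in P$ with some advice. Adjoin the query vectors one by one to
the corresponding subspace, skipping those that already belong to it. This
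produces a \emph{chain} $\sigma=(U_j,V_j)_{0\le j\le h}$, with $h\le t$, and
flats $L_j=L(A;U_j,V_j)$. We call $L_h$ the \emph{final flat}. With the same
advice:
\begin{itemize}
\item[(R1)] every matrix of $L_h$ gives the same run as $A$;
\item[(R2)] every matrix of $L_{j-1}$ gives the same chain as $A$ up to
 index $j$.
\end{itemize}
The chains with given dimensions form a closed subset of a product of
Grassmannians, so we can take limits of runs. The next lemma says that a
kernel vector is rarely found, even in such a limit.

\begin{lemma}\label{lem:kernel}
Let $P$ be a regular flat of order $d$ defined over $E$. Let $\sigma$ be the
chain of a run on $A\in P$ of a $(t,e)$-program over $E$, and let $(A,\sigma)$
specialize over $E$ to $(B,\sigma')$. If the flat $L(B;U'_h,V'_h)$ given by
$\sigma'$ is not regular, then
\[
 \td_E(B)\le\dim P-(n+1-d-t-e).
\]
\end{lemma}
\begin{proof}
Put $L'_i=L(B;U'_i,V'_i)$. Let $j\ge1$ be the first index for which $L'_j$ is
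not regular, and truncate both chains at $j$. Let $G$ be the variety of chains
that start from $(U_0,V_0)$ and have the dimensions of $\sigma$. Let
$R\subseteq P\times G$ consist of the pairs $(A',\tau)$ such that, for some
advice, the chain of $A'$ begins with $\tau$. It is the image of a
constructible subset of $P\times\UU^e$ under a piecewise rational map over
$E$. Its closure $\overline R$ is therefore defined over $E$, contains
$(B,\sigma')$, and has dimension at most $\dim P+e$.

By (R2), $R$ is stable under adding to $A'$ any matrix of
$L(0;U_{j-1},V_{j-1})$, the subspaces being those of $\tau$. These linear
spaces form a vector bundle over $G$. Over an open subset of $G$, translation
by a section of the bundle is an automorphism that preserves $R$, hence also
$\overline R$. Consequently $L'_{j-1}\times\{\sigma'\}\subseteq\overline R$.

Let $E'\supseteq E$ be the smallest algebraically closed field over which
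$\sigma'$ and $L'_{j-1}$ are defined, and let $B^*$ be generic in $L'_{j-1}$
over $E'$. Since $B^*$ and $\sigma'$ determine this flat,
\begin{equation}\label{eq:count}
 \td_E(E')+\dim L'_{j-1}=\td_E(B^*,\sigma')\le\dim P+e .
\end{equation}

By symmetry, assume that step $j$ adjoins a vector $v$ to $V'_{j-1}$; we take
$v$ with coordinates in $E'$. Then $Bv\in BV'_{j-1}$. As $B'$ ranges over
$L'_{j-1}$, the space $B'V'_{j-1}$ is constant, while $B'v$ ranges over an
affine space of dimension $n-\dim U'_{j-1}$. So $B$ lies in an affine
subspace of $L'_{j-1}$, defined over $E'$, of codimension at least
$n-\dim U'_{j-1}-\dim V'_{j-1}\ge n-(d+t-1)$. Thus
$\td_{E'}(B)\le\dim L'_{j-1}-(n+1-d-t)$. Add $\td_E(E')$ and
use~\eqref{eq:count}.
\end{proof}

A flat through a non-singular matrix always contains singular ones, when its
order is less than $n$. That alone does not contradict soundness. In the
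protocol $Aw=b$, those matrices are special, since their image contains $b$.
With short advice they cannot all be special.

\begin{lemma}\label{lem:cross}
Let $P$ be a regular flat of order $d$ defined over $E$, and let $d+t+e<n$.
Let $A$ be generic over $E$, either in $P$ or in $P\cap\D$. Then the final
flat $L$ of any run on $A$ of a $(t,e)$-program over $E$ is regular. It
contains a generic point of $P$ and a generic point of $P\cap\D$, both
over~$E$.
\end{lemma}
\begin{proof}
As $n+1-d-t-e\ge2$, the flat in Lemma~\ref{lem:kernel} is regular whenever
$B$ is generic in $P\cap\D$.

Suppose first that $A$ is generic in $P\cap\D$. Then $L$ is regular. Take a
generic point of $L$ over a field that contains $E$ and defines $L$. It is
non-singular by Lemma~\ref{lem:flat}, and it specializes to $A$. Its locus
over $E$ strictly contains $P\cap\D$, so it is $P$.

Suppose now that $A$ is generic in $P$. Then $A$ is non-singular and $L$ is
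regular. Let $\sigma$ be the chain of the run and $\Gamma$ the locus of
$(A,\sigma)$ over $E$. The variety of chains is projective, so the image of
$\Gamma$ in $P$ is closed, and therefore equal to $P$. Choose
$(B,\sigma')\in\Gamma$ with $B$ generic in $P\cap\D$. Its final flat $L'$ is
regular.

Let $\Lambda$ be the set of triples $(A',\tau,A'')$ with
$(A',\tau)\in\Gamma$ and $A''$ in the final flat of $(A',\tau)$. It is
isomorphic to a vector bundle of rank $\ell=\dim L$ over $\Gamma$, so it is
irreducible. The function $\det A''$ is not identically zero on $\Lambda$ and
vanishes at $(B,\sigma',B)$. Let $H$ be a component of its zero set through
that point. Then $H$ is defined over $E$ and has dimension
$\dim\Gamma+\ell-1$. Its fibre over $(B,\sigma')$ is non-empty and lies in
$L'\cap\D$, which has dimension $\ell-1$. By the theorem on the dimension of
fibres, $H$ dominates $\Gamma$.

After conjugation, a generic point of $H$ therefore has the form
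$(A,\sigma,A'')$. The matrix $A''$ lies in $L\cap\D$ and specializes to $B$,
so it is generic in $P\cap\D$.
\end{proof}

\subsection{Protocols with any number of rounds}\label{ssec:rounds}
Fix $X\in\{\M,\D\}$. Call a flat \emph{proper} if it is regular and has order
less than $n$. For a proper flat $L$, the set $L\cap X$ is irreducible. Take
a point $x$ generic in it, over a field that contains $E$ and defines $L$,
and put
\[
 \tau_E(L)=\td_E(x),\qquad g[L]=g(x),
\]
where $g$ is any function with finitely many values whose level sets are
constructible over $E$. The locus of $x$ over $E$ is the smallest closed set
defined over $E$ that contains $L\cap X$. Hence, for proper flats:
\begin{itemize}
\item[(T1)] if $L'\subseteq L$ then $\tau_E(L')\le\tau_E(L)$, strictly if
 $g[L']\ne g[L]$ for some such $g$;
\item[(T2)] if $E'\supseteq E$ and $\td_E(E')\le c$, then
 $\tau_E(L)-c\le\tau_{E'}(L)\le\tau_E(L)$.
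\end{itemize}
For a protocol with messages of $c_1,\ldots,c_k$ elements, let
$D_i=\prod_{i\le j<k}(c_j+1)$ and $e_i=D_i(c_k+1)-1$.

\begin{lemma}\label{lem:descent}
Let $\pi$ be a transcript of the first $i-1$ rounds, with elements in $E$.
Let $A$ lie in a proper flat $L$, with $f_\pi[L]<f_\pi(A)$. Then there are at
most $D_i$ complete transcripts extending $\pi$, which together use at most
$e_i$ field elements besides those of $\pi$, with the following property.
Let $L'\subseteq L$ be the flat through $A$ obtained by adjoining the queries
that Victor makes on $A$ for these transcripts. Then $L'$ is not proper, or
$\tau_E(L')<\tau_E(L)$.
\end{lemma}
\begin{proof}
We use downward induction on $i$. The function $f_\pi$ is an average of the
functions $f_{\pi\rho}$ over the challenges $\rho$. So there is a $\rho$ with
$f_{\pi\rho}[L]<\theta$, where $\theta=f_{\pi\rho}(A)$. Choose a message $m$
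with $f_{\pi\rho m}(A)=\theta$. Since $f_{\pi\rho}\ge f_{\pi\rho m}$,
property (T1) gives, for proper $L'\subseteq L$,
\begin{equation}\label{eq:drop}
 f_{\pi\rho m}[L']\ge\theta\ \Longrightarrow\ \tau_E(L')<\tau_E(L).
\end{equation}

If $i=k$, then $\theta=1$ and we take the single transcript $\pi\rho m$,
which uses $c_k=e_k$ new elements. By (R1) it is accepted on all of $L'$, and
\eqref{eq:drop} applies.

If $i<k$, let $E'$ be the algebraic closure of $E(m)$, and start from
$L'=L$. While $L'$ is proper and $f_{\pi\rho m}[L']<\theta$, shrink $L'$ by
the induction hypothesis for $\pi\rho m$ over $E'$, but do so at most $c_i+1$
times. If one of the two conditions fails, we are done, using
\eqref{eq:drop} for the second. Otherwise $\tau_{E'}$ has decreased $c_i+1$
times, and (T2) gives
\[
 \tau_E(L')\le\tau_{E'}(L')+c_i\le\tau_{E'}(L)-1<\tau_E(L).
\]
We have used at most $(c_i+1)D_{i+1}=D_i$ transcripts, and at most
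$c_i+(c_i+1)e_{i+1}=e_i$ new elements.
\end{proof}

\begin{theorem}\label{thm:rounds}
Suppose that an algebraic public-coin protocol, with $t$ products and
messages of $c_1,\ldots,c_k$ elements, certifies singularity or
non-singularity of $n\times n$ matrices over an algebraically closed field.
Then
\[
 (c_k+t+1)\prod_{i<k}(c_i+1)>n .
\]
In particular $t+\max_ic_i\ge(n+1)^{1/k}-1$.
\end{theorem}
\begin{proof}
Otherwise $D_1t+e_1<n$. For non-singularity, take $A$ generic in $\M$ over
$\K$, and $X=\D$. For singularity, take $A$ generic in $\D$, and $X=\M$. In
both cases $f[\M]<f(A)$. Apply Lemma~\ref{lem:descent} with $i=1$, $E=\K$ and
$L=\M$. The checks of the resulting transcripts, executed one after the
other, form a $(D_1t,e_1)$-program over $\K$ whose final flat is $L'$. By
Lemma~\ref{lem:cross} with $P=\M$, the flat $L'$ is proper and contains a
generic point of $X$. So $\tau_\K(L')=\dim X=\tau_\K(\M)$, contradicting
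Lemma~\ref{lem:descent}.
\end{proof}

\subsection{A linear bound for $\Sigma$-protocols}
For $k=1$, Theorem~\ref{thm:rounds} reads $c+t\ge n$. For a
$\Sigma$-protocol it would still allow a commitment and a response of about
$\sqrt n$ elements each. We now exclude this when $t$ is small.

\begin{theorem}\label{thm:sigma}
Consider an algebraic $\Sigma$-protocol for $n\times n$ matrices over an
algebraically closed field, with a commitment of $a$ elements, a response of
$c$ elements and $t$ products.
\begin{enumerate}
\item If it certifies non-singularity, then $c+(a+1)t\ge n$.
\item If it certifies singularity, then $a+c+(a+1)t\ge n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume that the inequality fails, so that in particular $(a+1)t<n$. Let $A$
be generic over $\K$, in $\M$ for part~1 and in $\D$ for part~2. Let $\theta$
be the threshold and choose a commitment $m$ such that $g=f_m$ satisfies
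$g(A)\ge\theta$. Let $E$ be the algebraic closure of $\K(m)$. We use the
notation of Section~\ref{ssec:rounds} with $X=\M$, and
Lemma~\ref{lem:descent} for the last round only. Each application adjoins the
queries of one run of a $(t,c)$-program over $E$.

\emph{Non-singularity.} Every flat through $A$ is regular, and every proper
flat $L$ through $A$ satisfies $\tau_E(L)\ge\td_E(A)\ge n^2-a$. Start from
$L=\M$ and apply Lemma~\ref{lem:descent} while $g[L]<\theta$. During the first
$a+1$ steps the flats would remain proper, but $\tau_E$ cannot decrease $a+1$
times. We thus reach a regular flat $P$ of order at most $at$ with
$g[P]\ge\theta$.

Enlarge $E$ so that it defines $P$. Take $A_1$ generic in $P$ and $B$ generic
in $P\cap\D$. Suppose that a challenge has an accepted response on $A_1$.
Since $at+t+c<n$, Lemma~\ref{lem:cross} and (R1) show that it has one on some
generic point of $P\cap\D$, and hence on $B$. Therefore
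$f(B)\ge g(B)\ge g(A_1)\ge\theta$. But $B$ has rank $n-1$, a contradiction.

\emph{Singularity.} Let $Y\subseteq\D$ be the locus of $A$ over $E$, so that
$\dim Y\ge n^2-a-1$. We construct regular flats
$\M=P_0\supseteq\cdots\supseteq P_{a+1}$ along which $\tau_E$ strictly
decreases. The flat $P_s$ will have order at most $st$ and contain a generic
point $A_s$ of $Y$ over $E$. We start with $A_0=A$.

Given $P_s$ with $s\le a$, let $Z$ be a component of $P_s\cap Y$ through
$A_s$. By the dimension inequality for intersections in affine space,
$\dim Z\ge\dim P_s-a-1$. Let $E'\supseteq E$ define $P_s$ and $Z$, and let
$A_{s+1}$ be generic in $Z$ over $E'$. This matrix lies in $Y$ and specializes
to $A_s$. So it is generic in $Y$ over $E$, and $g(A_{s+1})\ge\theta$. On the
other hand $g[P_s]<\theta$, because the generic points of $P_s$ are
non-singular. Let $P_{s+1}$ be the flat through $A_{s+1}$ given by
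Lemma~\ref{lem:descent}. If it were not regular, Lemma~\ref{lem:kernel} over
$E'$ would give
\[
 \dim P_s-a-1\le\td_{E'}(A_{s+1})\le\dim P_s-(n+1-st-t-c),
\]
whence $n\le a+c+(a+1)t$. So $P_{s+1}$ is proper and $\tau_E$ has decreased.

At the end, $\tau_E(P_{a+1})\le n^2-a-1\le\dim Y$. However, the smallest
closed set over $E$ containing $P_{a+1}$ is irreducible, and it contains both
$Y$ and a non-singular matrix. Its dimension exceeds $\dim Y$, a
contradiction.
\end{proof}

\subsection{The exact response length for the rank}
\begin{corollary}\label{cor:rank}
Let $1\le t\le r<\min\{m,n\}$. Consider algebraic $\Sigma$-protocols for
$m\times n$ matrices over an algebraically closed field, with $t$ products
and a commitment that is only a label. The least number of field elements in
the response is $r-t$ for certifying $\rank A\ge r$. It is $r+1-t$ for
certifying $\rank A\le r$, and also for certifying $\rank A=r$.
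\end{corollary}
\begin{proof}
For the lower bounds, restrict the protocol to the matrices
$\left[\begin{smallmatrix}B&0\\0&0\end{smallmatrix}\right]$. Take $B$ of size
$r$ for the first property, and of size $r+1$ for the other two. The protocol
then certifies the non-singularity, respectively the singularity, of $B$ on
matrices of corank at most one. Apply Theorem~\ref{thm:sigma} with $a=0$.

For $\rank A\ge r$, Peggy commits to the indices of a non-singular
$r\times r$ submatrix, to which Theorem~\ref{thm:upper} is applied. For
$\rank A\le r$, Victor draws the preconditioners of
\cite[Theorem~4]{DK14}. The leading $(r+1)\times(r+1)$ block of the
preconditioned matrix is always singular if $\rank A\le r$, and otherwise is
non-singular with probability at least $1/2$. Peggy proves its singularity by
Theorem~\ref{thm:upper}. For $\rank A=r$, a fair coin in the challenge selects
one of these two protocols.
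\end{proof}

The two halves of the certificate of~\cite{DK14} use $t=1$ and send $r$ and
$r+1$ elements. Each can thus be shortened by exactly one element. Our
protocol for $\rank A=r$ has soundness error at least $1/2$. We do not know
whether a small error requires about $2r$ elements, as when both halves are
sent.

\section{Lower bounds in bits over finite fields}\label{sec:finite}
We now let the check be an arbitrary deterministic procedure with at most $t$
adaptive products $Av$. As in~\cite{DK14}, there is no blackbox for $A^T$.
Say that a protocol has \emph{gap} $\varepsilon$ if all its values on rank $n$
exceed all its values on rank $n-1$ by at least $\varepsilon$, or conversely.

\begin{theorem}\label{thm:finite}
For all $q$, $t$ and $\varepsilon>0$ there is a constant $C$ with the
following property. Consider a challenge-response protocol on
$\F_q^{n\times n}$ with gap $\varepsilon$, with at most $N$ responses to each
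challenge, with $t$ products by $A$ and none by $A^T$. Then $N\ge q^{n-C}$.
For $t=1$, the constant $C$ depends only on $\varepsilon$.
\end{theorem}

Theorem~\ref{thm:upper} achieves $N<2q^{n-t}$, so only the constant $C$ can
be improved.

In the proof we assume $n\ge2$ and $N\le q^{n-C}$. Fix a challenge, and let
$\Acc$ be the set of matrices that have an accepted response. We show that
$\Acc$ has almost the same probability under two distributions, chosen
independently of the challenge and concentrated on ranks $n$ and $n-1$
respectively. Averaging over the challenge then contradicts the gap.

All flats now have $U=0$, and $V_L$ denotes the subspace of a flat $L$.
\emph{Measure} means uniform probability. A flat of order $j$ in
$\F_q^{m\times n}$ has measure $q^{-mj}$.

\subsection{A density lemma for flats}
\begin{lemma}\label{lem:density}
For all $q$, $d$ and $0<\eta<1$ there is $\delta=\delta(q,d,\eta)>0$ such
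that the following holds for all $m,n\ge1$ and all
$S\subseteq\F_q^{m\times n}$. The points of $S$ that lie on a flat of order at
most $d$ in which $S$ has density less than $\delta$ form a set of measure at
most $\eta$.
\end{lemma}
\begin{proof}
A space of dimension at most $d$ has at most $\gamma=q^{d^2}$ subspaces. Put
\[
 \delta_0=\frac{\eta}{d+1},\qquad \kappa_j=\frac{4\gamma}{\delta_{j-1}},
 \qquad\delta_j=\delta_0\,\kappa_j^{-j}\le\frac{\delta_{j-1}}2,
 \qquad\delta=\delta_d .
\]
Call a flat of order $j\le d$ \emph{sparse} if $S$ has density less than
$\delta_j$ in it. Each point to be counted lies in a sparse flat that is
maximal for inclusion. It suffices to show, for each $j$, that the family
$\mathcal S$ of maximal sparse flats of order $j$ covers a part of $S$ of
measure at most $\delta_0$. This is clear for $j=0$, so let $j\ge1$.

For a flat $P$ of order $i\le j$, let the random variable $Y_P$ count the
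members of $\mathcal S$ that lie in $P$ and contain a uniform point of $P$.
Let $w(P)$ be its mean. We prove $w(P)\le\kappa_j^{j-i}$ by downward
induction on $i$, the case $i=j$ being clear.

Let $i<j$ and $w(P)>0$. By maximality $P$ is not sparse, so the density $s$
of $S$ in $P$ is at least $\delta_{j-1}\ge2\delta_j$. The mean of $Y_P1_S$ is
at most $\delta_jw(P)$. Hence the covariance of $Y_P$ and $1_S$ is at most
$-s\,w(P)/2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 s^2w(P)^2/4\le s\operatorname{Var}Y_P .
\end{equation}
Two members $L,L'\subseteq P$ with $V_L\cap V_{L'}=V_P$ are independent
events in $P$. Otherwise let $W=V_L\cap V_{L'}$, and let $P'\supseteq L$ be
the flat with subspace $W$. Then $L'$ is disjoint from $L$, or else
$L'\subseteq P'$ and $\Pr[L'\mid L]=\Pr[L'\mid P']$. For given $L$ and $W$
these probabilities add up to at most $w(P')\le\kappa_j^{j-i-1}$. There are at
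most $\gamma$ choices of $W$, so
$\operatorname{Var}Y_P\le w(P)\gamma\kappa_j^{j-i-1}$. With \eqref{eq:cs}
this gives $w(P)\le(4\gamma/s)\kappa_j^{j-i-1}\le\kappa_j^{j-i}$.

For $i=0$ we find that the measures of the members of $\mathcal S$ add up to
at most $\kappa_j^j$. They cover a part of $S$ of measure at most
$\delta_j\kappa_j^j=\delta_0$.
\end{proof}

\subsection{A fixed number of products over a fixed field}
\begin{proof}[Proof of Theorem~\ref{thm:finite}, with $C$ depending on
$q,t,\varepsilon$]
Choose $\eta$ with $(2q+6)\eta<\varepsilon$. By (R1), $\Acc$ is the union of
the final flats of the accepting runs.

\emph{Thinning the union.} Let $\delta=\delta(q,t,\eta)$. Select final flats
one at a time, as long as there is one in which the part of $\Acc$ not yet
covered has density at least $\delta$. The measures of the selected flats add
up to at most $1/\delta$. Let $\Acc'$ be their union. By
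Lemma~\ref{lem:density}, $\Acc\setminus\Acc'$ has measure at most $\eta$.

\emph{Isolating the last row.} Let $B$ consist of the first $n-1$ rows of
$A$, and let $x$ be the last row. A selected flat $L$ projects to a flat of
$\F_q^{(n-1)\times n}$ with the same subspace and at most $q^t$ times the
measure. Call $L$ \emph{live} for $B$ if this projection contains $B$. By
Markov's inequality, a uniform $B$ has more than
$h=\lceil q^t/(\delta\eta)\rceil$ live flats with probability at most $\eta$.
Let $W(B)$ be the sum of the subspaces of the live flats. Call $B$ \emph{bad}
if it has at most $h$ live flats and is not injective on $W(B)$.

\emph{Bad matrices are rare.} For a bad $B$, add the subspaces of the live
flats one by one, until the first flat $L(B)$ that destroys the injectivity
of $B$. Let $P(B)$ be the intersection of the projections of the earlier
ones. It is a flat through $B$ of order at most $ht$. A bad matrix $B'$ lies
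in at most $2^h$ distinct flats of the form $P(B)$, since each of them is
determined by a set of flats that are live for $B'$.

Let $\delta'=\delta(q,ht,\eta)$, and let $\mathcal P$ be the set of those
flats $P(B)$ in which the bad matrices have density at least $\delta'$. The
measures of the members of $\mathcal P$ add up to at most $2^h/\delta'$. By
Lemma~\ref{lem:density}, the bad $B$ with $P(B)\notin\mathcal P$ have measure
at most $\eta$.

Fix $P\in\mathcal P$; all its matrices are injective on $V_P$. Draw $B\in P$
and $x$ uniformly, and run the check on $A$ with a fixed response. At any
moment let $W$ be the span of $V_P$ and of the earlier queries. For a query
$v\notin W$, the vector $Bv$ is uniform in $\F_q^{n-1}$ given the earlier
answers. It falls in $BW$ with probability at most $q^{ht+t-n}$. So, with
probability at least $1-Nt\,q^{ht+t-n}$, the matrix $B$ remains injective on
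$W$ for every response.

On the other hand, let $B$ be bad with $P(B)=P$. Then $A\in L(B)$ with
probability at least $q^{-t}$ over $x$. In that event the response that
produced $L(B)$ destroys injectivity. Hence such matrices $B$ have density at
most $Nt\,q^{ht+2t-n}$ in $P$. Altogether, for $C$ large enough,
\[
 \Pr[B\text{ is bad}]\le\eta+\frac{2^h}{\delta'}\,t\,q^{ht+2t-C}\le2\eta .
\]

\emph{Comparing the two ranks.} Draw $B$ uniformly among the matrices of rank
$n-1$, which have measure at least $1/2$, and let $z$ span its kernel. Let
$\mu_1$ and $\mu_0$ be the distributions of $A$ obtained by drawing $x$
uniformly subject to $xz\ne0$ and to $xz=0$. They give matrices of rank $n$
and $n-1$ respectively. Each is uniform on a set of measure at least
$1/(2q)$, so $\mu_i(\Acc\setminus\Acc')\le2q\eta$.

Except with probability $6\eta$, the matrix $B$ has at most $h$ live flats and
is not bad, so that $z\notin W(B)$. Given such a $B$, membership in $\Acc'$
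depends only on the restriction of $x$ to $W(B)$, which is independent of
$xz$. Therefore $|\mu_1(\Acc)-\mu_0(\Acc)|\le(2q+6)\eta<\varepsilon$.
\end{proof}

\subsection{One product over any finite field}\label{ssec:one}
\begin{proof}[Proof of Theorem~\ref{thm:finite} for $t=1$]
The previous proof covers the finitely many $q<1+4/\varepsilon$, so assume
$q\ge1+4/\varepsilon$. Let $\mu$ be uniform on all matrices and $\nu_z$
uniform on $\{A:Az=0\}$. Let $\nu$ be the average of $\nu_z$ over $z\ne0$. The
rank is $n$ under $\mu$, and $n-1$ under $\nu$, except with probability at
most $1/(q-1)\le\varepsilon/4$ in each case. It therefore suffices to prove
$|\mu(\Acc)-\nu(\Acc)|<\varepsilon/2$.

Group the responses by the direction of their query. Then $\Acc$ is a union
of at most $N$ events $\{Av_i\in T_i\}$, where the $v_i$ are non-zero and no
two are proportional. Let $\chi_i$ be the indicator of the $i$-th event and
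$p_i$ its probability under $\mu$. Fix $\lambda>1$, and suppose first that
$\sum p_i\le\lambda$.

Let $I=(i_1>\cdots>i_h)$ range over the index sequences whose vectors are
linearly independent. Let $V_I$ be their span, and let $Z_I$ be the product of
the $1-\chi_j$ over all $j<i_h$ with $v_j\notin V_I$. For the empty sequence
all $j$ are allowed, so $Z_\emptyset$ is the indicator of the complement of
$\Acc$. Define $g_\emptyset=1$ and
\[
 g_{(I,i)}=g_I\,\chi_i\prod_{j<i,\ v_j\in V_{(I,i)}\setminus V_I}(1-\chi_j).
\]
Splitting according to the first factor of $Z_I$ that vanishes gives
$g_IZ_I=g_I-\sum_ig_{(I,i)}Z_{(I,i)}$. Hence, for any $r\ge1$,
\begin{equation}\label{eq:whitney}
 Z_\emptyset=\sum_{|I|<r}(-1)^{|I|}g_I+(-1)^r\sum_{|I|=r}g_IZ_I .
\end{equation}
The function $g_I$ depends only on the restriction of $A$ to $V_I$, and
$0\le g_I\le\prod_{i\in I}\chi_i$. We compare the means of each term of
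\eqref{eq:whitney} under $\mu$ and under $\nu_z$.

If $z\notin V_I$, the restriction of $A$ to $V_I$ is uniform under both
distributions. The means agree when $|I|<r$. When $|I|=r$ they differ by at
most $\prod_{i\in I}p_i$, and these products add up to at most
$\lambda^r/r!$.

If $z\in V_I$, then $I$ is not empty, and removing a suitable index leaves a
span that avoids $z$. Both means then lie between $0$ and
$\sum_{i\in I}\prod_{j\in I,\,j\ne i}p_j$. Summed over all $I$, these bounds
are at most $N\exp(\lambda)$. For each $I$ with $|I|\le r$, this case occurs
for a fraction at most $q^{r-n}$ of the vectors $z$. Thus
\begin{equation}\label{eq:small}
 |\mu(\Acc)-\nu(\Acc)|\le\lambda^r/r!+N\exp(\lambda)\,q^{r-n}.
\end{equation}

If instead $\sum p_i>\lambda$, keep a subfamily whose probabilities have a sum
in $(\lambda-1,\lambda]$. The events are pairwise independent under $\mu$. By
Chebyshev's inequality, the union of the subfamily has $\mu$-probability at
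least $1-1/(\lambda-1)$, and \eqref{eq:small} applies to this union. In all
cases, for $C\ge r$,
\[
 |\mu(\Acc)-\nu(\Acc)|\le\frac1{\lambda-1}+\frac{\lambda^r}{r!}
 +\exp(\lambda)\,2^{r-C}.
\]
Choose $\lambda$, then $r$, then $C$, so that each term is less than
$\varepsilon/6$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:finite} needs the coins to be public. In the manner of the
graph non-isomorphism protocol~\cite{GMW91}, Victor can draw uniform vectors
$x$ and $y$, keep $x$ secret, send $Ax$ and $y$, and ask for the single
element $y^Tx$. Peggy can answer if $A$ is non-singular. If $Az=0$ with
$z\ne0$, the answer is uniform from her point of view whenever $y^Tz\ne0$, so
she fails with probability at least $(1-1/q)^2$. With one product, making the
coins public, as the Fiat--Shamir heuristic requires, thus lengthens the
response from one element of $\F_q$ to $n-O(1)$ elements.
\end{remark}

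\end{document}
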